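# GLOBAL CONVERGENCE OF TRUNCATED ITERATIVELY REWEIGHTED LEAST SQUARES FOR MATRIX COMPLETION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lai, Xu, and Yin analyzed iteratively reweighted least squares (IRLS) for smoothed $\ell_q$ minimization under a restricted isometry property. They tested it on matrix completion, where that property fails. We prove that the truncated form of their iteration, started from the zero-filled data, solves the completion problem for every $0\le q\le1$. Let the matrix be $m\times n$ with $m\ge n$, rank $r$, incoherence $\mu$, and condition number $\kappa$. Suppose that the rank is re-estimated in stages and that the constant in the smoothing update is small. Then, for exact data and constraints, $O(\mu^2r^3m\log m)$ random entries give linear convergence to the matrix with high probability, however large $\kappa$ is. For the original algorithm with the rank fixed at $r$, it suffices to take $\kappa^2$ times as many entries. We also bound the spectral and entrywise errors for noisy data and, with a floor on the smoothing parameter, for the unconstrained model. Every iteration uses the same entries. The main tool is a norm, built from the sample, in which entry sampling has a deterministic substitute for restricted isometry.

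**Key words.** matrix completion, iteratively reweighted least squares, $\ell_q$ minimization, global convergence, ill-conditioned matrices

**AMS subject classifications.** 15A83, 60B20, 65K10, 90C26

## 1. Introduction

Matrix completion asks for a low-rank matrix $M\in\mathbb R^{m\times n}$, given the entries of $B=M+G$ on a set $\Omega$, where $G$ is noise. Nuclear norm minimization succeeds when $\Omega$ is a large enough random set and $M$ is incoherent [4, 5]. Experiments favor nonconvex models such as

$$\min_X\ \frac1q\operatorname{tr}\big((X^\top X+\epsilon^2I)^{q/2}\big)+\frac1{2\lambda}\|\mathcal P_\Omega(X-B)\|_F^2 \tag{1.1}$$

with $q<1$. Here $q=0$ stands for the log-determinant, and $\lambda=0$ for the constraint $\mathcal P_\Omega X=\mathcal P_\Omega B$.

Building on [6, 9, 17], Lai, Xu, and Yin [15] treat (1.1) by solving

$$\lambda X^{(k+1)}\big((X^{(k)})^\top X^{(k)}+\epsilon_k^2I\big)^{q/2-1}+\mathcal P_\Omega X^{(k+1)}=\mathcal P_\Omega B \tag{1.2}$$

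with $\epsilon_k=\min\{\epsilon_{k-1},\alpha\sigma_{K+1}(X^{(k)})\}$, where $K$ estimates the rank. (Our $\lambda$ is their $q\lambda$.) Their fast version, t-IRucLq-M, keeps only the $K$ largest singular values when it forms the weight.

The recovery theorems of [15] assume the matrix restricted isometry property (RIP). A rank-one matrix supported on one unobserved entry violates both RIP and the null space property. Those theorems therefore cover none of the matrix experiments in [15]. For $q<1$ they also contain an uncontrolled term, the tail of the limit point.

Later work on IRLS leaves this gap open. Kümmerle, Masak, and Stöger [12] prove global linear rates for $q=1$ under the null space property. For nonconvex objectives, Kümmerle and Sigl [14] and Kümmerle and Mayrink Verdun [13] prove fast local convergence with two-sided weights, the latter for completion. We know of no earlier global recovery theorem for nonconvex IRLS from randomly sampled entries.

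### 1.1. Contributions

We prove two such theorems for incoherent matrices.

- Theorem 3.1 concerns t-IRucLq-M with a small constant $\alpha$ and a rank estimate that is revised in stages. It needs $O(\mu^2r^3m\log m)$ entries, no knowledge of $r$, and no assumption on the singular values.
- Theorem 3.7 concerns the fixed rank $K=r$ and any $\alpha\in(0,1)$, including the value $0.9$ used in [15]. It needs $O(\kappa^2\mu^2r^3m\log m)$ entries. For exact data and a larger sample, Corollary 3.8 also justifies the rank-decreasing test of [15].

Neither algorithm splits the sample, trims rows, or projects onto incoherent matrices.

The usual tool for an algorithm that reuses its sample is a comparison with runs in which one row or column is left out [1, 7, 16]. That comparison needs a stable iteration. Ours may cut through a cluster of singular values, where the retained subspace is unstable. We therefore apply the comparison only to a fixed family of polynomial expressions in the sample. Their convex hull defines a norm in which sampling is nearly exact (Theorem 2.1), and the rest of the analysis is deterministic.

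This construction extends entrywise bounds on powers of a random matrix [8, 11] to expressions indexed by trees, which also occur in message passing [2]. Raising the rank in stages is an established idea [10, 11, 20].

Our sample bound has the optimal order $m\log m$ for bounded $\mu$ and $r$, but it is not optimal in these two parameters. Nuclear norm minimization [21] and other nonconvex methods [3, 22] now attain linear dependence on $\mu r$. We do not treat untruncated weights, or an estimate $K$ that stays above $r$.

### 1.2. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms and $F_i$ for row $i$ of $F$. The letters $C,c$ denote positive absolute constants. Throughout, $m\ge n\ge2$, and $M$ is a fixed matrix of rank $r\ge1$ with compact singular value decomposition $U_oSV_o^\top$. We put $\kappa=\sigma_1(M)/\sigma_r(M)$ and assume

$$\|(U_o)_i\|^2\le\mu r/m,\qquad \|(V_o)_j\|^2\le\mu r/n\qquad\text{for all }i,j .$$

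Each position belongs to $\Omega$ independently with probability $p$. The entries of $G$ are independent of each other and of $\Omega$, with

$$|\mathbb EG_{ij}|\le\beta,\qquad \mathbb E|G_{ij}|^k\le k!\,\nu^k\quad(k\ge2).$$

This allows Gaussian noise as well as a bounded deterministic departure from low rank. With $C_0$ a large absolute constant, define

$$\mathcal H(E)=\frac1p\mathcal P_\Omega E-E,\qquad \delta=C_0\sqrt{\frac{\mu^2r^3\log m}{pn}},\qquad \zeta=C_0\Big(\nu\sqrt{\frac{m\log m}{p}}+\beta\sqrt{mn}\Big).$$

### 1.3. Organization

Section 2 constructs the norm. Section 3 states the algorithm and proves the recovery theorems.

## 2. A substitute for the matrix-RIP

A *left array* is a matrix with $m$ rows, and a *right array* is a matrix with $n$ rows. Either may have any number of columns. We keep the two kinds distinct even when $m=n$.

Given a norm $\|\cdot\|_\diamond$ on the arrays of each shape and a matrix $N\in\mathbb R^{m\times n}$, put

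$$[N]=\max\Big\{\|N\|,\ \sup_{J\text{ right}}\frac{\|NJ\|_\diamond}{\|J\|_\diamond},\ \sup_{J\text{ left}}\frac{\|N^\top J\|_\diamond}{\|J\|_\diamond}\Big\}.$$

**THEOREM 2.1.** *Let $pn\ge\log m$. With probability at least $1-m^{-10}$ there are norms $\|\cdot\|_\diamond$ for which $[\,\cdot\,]$ is finite and the following statements hold.*

1. *$\|F\|\le\|F\|_\diamond$, and $\|FT\|_\diamond\le\|F\|_\diamond\|T\|$ for every matrix $T$.*
2. *If $F$ has $d$ rows, then $\|F_i\|\le\sqrt{\mu r/d}\,\|F\|_\diamond$ for all $i$.*
3. *$\|U_o\|_\diamond=\|V_o\|_\diamond=1$.*
4. *$[\mathcal P_\Omega G/p]\le\zeta$. For every left array $F$ and right array $F'$ with the same number $k\le r$ of columns,*

$$[\mathcal H(FF'^\top)]\le\delta\,\|F\|_\diamond\|F'\|_\diamond. \tag{2.1}$$

*Remark 2.1.* The arrays in (2.1) may depend on $\Omega$ in any way. This is why no sample splitting is needed.

For the proof, let $R_1=\mathcal H(\mathbf 1\mathbf 1^\top)/(\delta_0\sqrt{mn})$, where $\delta_0=\delta/(16\mu r^{3/2})$. Let $R_2=\mathcal P_\Omega G/(p\zeta)$, or $R_2=0$ if $\zeta=0$. For arrays of the same kind with $d$ rows, define

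$$|F|=\sqrt d\,\max_i\|F_i\|,\qquad (F\odot F')_i=\tfrac14\sqrt d\;F_i\otimes F_i' .$$

A *word* is an expression formed from $U_o/\sqrt{\mu r}$ and $V_o/\sqrt{\mu r}$ by three operations: taking $\odot$, multiplying a right array by $R_1$ or $R_2$, and multiplying a left array by $R_1^\top$ or $R_2^\top$. Its *length* is the number of operations in it. Put $s_0=\lceil\log_2m\rceil$.

**LEMMA 2.2.** *With probability at least $1-m^{-10}$, we have $\|R_1\|,\|R_2\|\le1/8$, and every word $F$ of length $s\le s_0$ satisfies $|F|\le2^{-s}$.*

*Proof.* We use two forms of Bernstein's inequality. Suppose that independent centered vectors $z_j$ in a Hilbert space satisfy $\sum_j\mathbb E\|z_j\|^k\le\frac{k!}2w^2L^{k-2}$ for all $k\ge2$. Then, by [18],

$$\mathbb P\Big(\big\|\textstyle\sum_jz_j\big\|\ge u\Big)\le2\exp\big(-u^2/(2w^2+2Lu)\big).$$

The same bound, with prefactor $m+n$, holds for the spectral norm of an $m\times n$ matrix whose entries are independent and centered, with $k$th absolute moments at most $\frac{k!}2(w^2/m)L^{k-2}$. This is [19, Theorem 6.2] applied to the symmetric dilation.

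Let $R$ be $R_1$ or $R_2$. Since $pn\ge\log m$, we have

$$|\mathbb ER_{ij}|\le\frac{c_0}{\sqrt{mn}},\qquad \mathbb E|R_{ij}-\mathbb ER_{ij}|^k\le\frac{k!}2\,\frac{c_0^2}{m\log m}\Big(\frac{c_0\sqrt{n/m}}{\log m}\Big)^{k-2},$$

where $c_0=O(1/C_0)$. For large $C_0$, each of the following bounds therefore fails with probability at most $m^{-40}$:

$$\|R\|\le\tfrac18,\qquad \|R_i\|\le\tfrac18\sqrt{n/m}, \tag{2.2}$$

$$\sqrt m\,\|(RF)_i\|\le\tfrac18|F|,\qquad \sqrt n\,\|(R^\top F')_j\|\le\tfrac18|F'|. \tag{2.3}$$

Here $F$ must be independent of row $i$ of $R$, and $F'$ of column $j$.

Call a row or column position a *line*. For a line $\ell$, let $R^\ell$ be $R$ with that line set to zero. For a word $F$, define $F^\ell$ by evaluating the same expression with $R_1^\ell,R_2^\ell$, with one change. After forming a subword of length $s$ with $d$ rows, project each row onto the ball of radius $2^{-s}/\sqrt d$. If $F$ has length $s$, then $|F^\ell|\le2^{-s}$. Moreover, $F^\ell$ is independent of line $\ell$ of both matrices.

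In prefix notation, a word of length at most $s_0$ has at most $2s_0+1$ symbols from an alphabet of seven. There are thus at most $8^{2s_0+1}\le m^{15}$ such words. By a union bound, with the stated probability (2.2) holds for all $i$, and (2.3) holds on each line $\ell$ for all the arrays $F^\ell$.

On this event we show by induction on $s$ that

$$|F|\le2^{-s},\qquad \sqrt n\,\|F-F^\ell\|_F\le2^{-s}\quad\text{for all }\ell. \tag{2.4}$$

Once the first bound is known, the final projection can only move $F^\ell$ closer to $F$. We may therefore ignore it in proving the second bound.

The case $s=0$ is the incoherence assumption. For a product, both bounds follow from bilinearity and from

$$|F\odot F'|\le\tfrac14|F||F'|,\qquad \|F\odot F'\|_F=\|F'\odot F\|_F\le\tfrac14|F|\,\|F'\|_F. \tag{2.5}$$

Now let $F=RJ$, where $J$ has length $s-1$, and put $u=2^{1-s}$. Writing $J^i$ for the version with row $i$ left out, we get

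$$\|F_i\|\le\|(RJ^i)_i\|+\|R_i\|\,\|J-J^i\|_F\le\frac{u}{4\sqrt m}.$$

Also,

$$RJ-R^\ell J^\ell=R^\ell(J-J^\ell)+(R-R^\ell)J.$$

The first term has Frobenius norm at most $u/(8\sqrt n)$. If $\ell$ is row $i$, the second term has norm $\|F_i\|$. If $\ell$ is column $j$, it has norm at most $\|R\|\|J_j\|\le u/(8\sqrt n)$. This proves (2.4) for $RJ$.

For $F=R^\top J$, the same argument gives $\|F_j\|\le u/(4\sqrt n)$, because the columns of $R$ have norm at most $1/8$. The difference $F-F^\ell$ is bounded as before. $\square$

*Proof of Theorem 2.1.* Let $\mathcal C$ consist of the arrays $FT$, with $F$ a word of length at most $s_0$ and $\|T\|\le1$, together with all arrays of Frobenius norm at most $1/m$. Every member satisfies $|F|\le1$.

The set $\mathcal C$ is closed under right multiplication by contractions. It is also closed under the three operations, for the following reasons.

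- We have $(FT)\odot(F'T')=(F\odot F')(T\otimes T')$ and $R(FT)=(RF)T$. This covers results of length at most $s_0$.
- If one operation takes the length above $s_0$, the result has Frobenius norm at most $2^{-s_0}\le1/m$. This follows from Lemma 2.2, (2.5), and $\|F\|_F\le|F|$.
- If an operand has Frobenius norm at most $1/m$, then so does the result.

Let $\varphi$ be the gauge of the convex hull of the members of $\mathcal C$ of a given shape. It is a norm, and

$$|F|\le\varphi(F)\le m\|F\|_F,\qquad \varphi(FT)\le\varphi(F)\|T\|,\qquad \varphi(F\odot F')\le\varphi(F)\varphi(F').$$

Multiplication by $R_1$, $R_2$, or their transposes does not increase $\varphi$. Set

$$\|F\|_\diamond=\max\{\|F\|,\ \varphi(F)/\sqrt{\mu r}\}.$$

Every assertion except (2.1) is now immediate.

For (2.1), note that $\mathcal H(FF'^\top)_{ij}=\delta_0\sqrt{mn}\,(R_1)_{ij}\langle F_i,F_j'\rangle$. Expanding the inner product and using the Cauchy–Schwarz inequality gives

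$$\|\mathcal H(FF'^\top)\|\le\delta_0\|R_1\|\,|F||F'|\le\delta\|F\|_\diamond\|F'\|_\diamond .$$

Furthermore,

$$\mathcal H(FF'^\top)J=16\delta_0\,\big(F\odot R_1(F'\odot J)\big)T,$$

where $T$ takes the trace over the first two tensor factors and has norm $\sqrt k$. Hence

$$\varphi\big(\mathcal H(FF'^\top)J\big)\le16\delta_0\mu r^{3/2}\|F\|_\diamond\|F'\|_\diamond\,\varphi(J).$$

The transpose is treated in the same way, and (2.1) follows. $\square$

## 3. Unconstrained $\ell_q$ minimization for matrix completion

Let $\Lambda$ be a large absolute constant, fixed in the proof, and put $\epsilon_\lambda=\lambda^{1/(2-q)}$.

---

**ALGORITHM 3.1** (truncated IRLS with stagewise rank estimation).

**Input:** $\mathcal P_\Omega B$, the sampling rate $p$, and parameters $q\in[0,1]$, $\lambda\ge0$, $\alpha\in(0,1)$.

Set $X^{(0)}=\mathcal P_\Omega B$, $K=0$, $\epsilon_{-1}=\infty$, $T=\lceil\Lambda/p\rceil$, and $t_\ell=\Lambda^{-\ell}\|X^{(0)}\|/p$.

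**For** $k=0,1,2,\dots$

1. If $k=(\ell-1)T+1$ with $\ell\ge1$, let $K$ be the number of singular values of $X^{(k)}$ that exceed $pt_\ell$.
2. Set $\epsilon_k=\max\{\epsilon_\lambda,\ \min\{\epsilon_{k-1},\alpha\sigma_{K+1}(X^{(k)})\}\}$.
3. Let $\Sigma$ and $V$ hold the $K$ leading singular values and right singular vectors of $X^{(k)}$. Set
$$D=(I+\Sigma^2/\epsilon_k^2)^{q/2-1},\qquad W=I-VV^\top+VDV^\top.$$
4. Let $X^{(k+1)}$ solve
$$(1+\lambda\epsilon_k^{q-2})\,XW=\mathcal P_\Omega(B-X+XW). \tag{3.1}$$

**End For**

---

For $\lambda>0$, equation (3.1) is equivalent to (1.2) with the truncated weight $\epsilon_k^{q-2}W$. For $\lambda=0$, it is the optimality condition for minimizing $\operatorname{tr}(WX^\top X)$ subject to $\mathcal P_\Omega X=\mathcal P_\Omega B$. If $\lambda=\epsilon_k=0$, we take $D=0$ and $\lambda\epsilon_k^{q-2}=0$, and choose any solution. *Stage* $\ell$ consists of the indices $(\ell-1)T<k\le\ell T$.

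### 3.1. Convergence analysis of Algorithm 3.1

We say that $X$ has *error* $O(t)$ if

$$\|X-M\|\le Ct,\qquad \|\mathcal P_{\Omega^c}(X-M)\|_F\le C\sqrt r\,t,\qquad \max_{(i,j)\notin\Omega}|X_{ij}-M_{ij}|\le\frac{C\mu r}{\sqrt{mn}}\,t.$$

**THEOREM 3.1.** *Suppose that $p\ge C\mu^2r^3\log m/n$. With probability at least $1-m^{-10}$, the following holds for all $q\in[0,1]$, $\lambda\ge0$, and $0<\alpha\le c$. If*

$$t_\ell\ge C(\zeta+\epsilon_\lambda/p), \tag{3.2}$$

*then every iterate of stage $\ell$ has error $O(t_\ell)$. In that stage $K\le r$, with equality if $\sigma_r(M)\ge3t_\ell$. In particular, if $\nu=\beta=\lambda=0$, then*

$$\|X^{(k)}-M\|\le C\|M\|e^{-cpk}\qquad\text{for all }k\ge1 .$$

*Remark 3.1.* With noise, one stops at the last stage that satisfies (3.2), which requires a bound on the noise level. If there is such a stage, the error is $O(\zeta+\lambda^{1/(2-q)}/p)$. For centered noise and small $\lambda$, the Frobenius error on the unobserved entries is then $O(\nu\sqrt{rm\log m/p})$. This is within a factor $O(\sqrt{\log m})$ of the oracle error in [4], even if some singular values of $M$ lie below the noise level.

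We work on the event of Theorem 2.1. We will choose a small constant $\gamma\in(0,1)$, set $\Lambda=100/\gamma^2$, and finally choose a constant $\eta$ that is small in terms of both. In the lemmas, $C$ is independent of $\gamma$, $\Lambda$, and $\eta$. The constant in $O_*(\cdot)$ may depend on $\gamma$ and $\Lambda$, but not on $\eta$.

**States.** A *state* is an iterate $X$ together with its parameters $K$ and $\epsilon\ge\epsilon_\lambda$. We write $U\Sigma V^\top$ for its rank-$K$ truncation and put $P=VV^\top$. The subscript $+$ refers to the next state.

For a *level* $t>0$, let $Q$ be the spectral projector of $M^\top M$ onto $[0,\gamma^2t^2]$. By Theorem 2.1, $\|F\|_\diamond=\|F\|$ whenever the columns of $F$ lie in the range of $U_o$ or $V_o$. Since $I-Q$ maps into the range of $V_o$,

$$\|QF\|_\diamond\le2\|F\|_\diamond,\qquad \|F\|_\diamond\le\|QF\|_\diamond+\|F\|. \tag{3.3}$$

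We measure a state by the quantities

$$e=\|M(I-P)\|,\qquad b=\|(M^\top M+\eta^2t^2I)^{-1/2}V\|,$$

$$a=pt/\sigma_K(X),\qquad v=p\|MV\Sigma^{-1}\|,\qquad g=\|QV\|_\diamond,\qquad h=\|QPM^\top\|_\diamond,$$

and by the least $A\ge0$ such that

$$\|Mx\|\le A\|x\|+2\|Xx\|\qquad\text{for all }x .$$

If $K=0$, we set $a=b=v=g=h=0$. Thus $e$ is the signal that $V$ misses, and $1/b$ measures the weakest signal that it retains. The numbers $a$ and $v$ control how fast $V$ moves, while $g$ and $h$ measure how far it leaks into weak directions of $M$.

A state is *regular at level $t$* if

$$K\le r,\qquad \epsilon\le\eta pt,\qquad \sigma_{K+1}(X)\le5pt,\qquad \delta(A+t)+\zeta\le\eta^4t,$$

$$e\le4t,\qquad b\le2/t,\qquad a\le5,\qquad g\le1,\qquad h\le t .$$

It is *settled* if, in addition, $v\le30p$, $g\le\eta^2$, and $h\le\eta t$. A state is *fresh at level $t$* if

$$K\le r,\qquad \sigma_{K+1}(X)\le pt,\qquad e\le3t,\qquad b\le\frac{3}{2t},$$

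$$a\le1,\qquad v\le6\Lambda,\qquad g\le3\eta^2,\qquad h\le3\Lambda\eta t .$$

We will show that a stage turns a fresh state into a settled one, and that the next rank update produces a fresh state at a lower level.

**An identity for one step.** Put $\rho=p/(1+\lambda\epsilon^{q-2})$, so that $p/2\le\rho\le p$. Define

$$L=X_+(I-W),\qquad N=\mathcal H(M-L)+\mathcal P_\Omega G/p,\qquad Z=M+N .$$

Equation (3.1) shows that $X_+=L$ off $\Omega$, and that

$$X_+=\rho Z+(1-\rho)X_+(I-W). \tag{3.4}$$

Hence $X_+=Z\Theta$, where $\Theta=\rho(\rho I+(1-\rho)W)^{-1}$. With $\Phi=W\Theta/\rho$, we have

$$\rho I\preceq\Theta\preceq I,\qquad 0\preceq\Phi\preceq I,\qquad L=Z(I-\Phi).$$

Both $\Theta-\rho I$ and $I-\Phi$ vanish on the orthogonal complement of the range of $V$.

Given a vector $x$, we always write $y=\Theta x/\rho$. Then $(I-P)y=(I-P)x$, and

$$Zy=X_+x/\rho,\qquad x=\rho y+(1-\rho)Wy,\qquad Wy=\Phi x=(I-P)x+VDV^\top y. \tag{3.5}$$

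Consequently,

$$Mx=X_+x-\rho Ny+(1-\rho)M\Phi x. \tag{3.6}$$

From here on, the only properties of the weights that we use are $0\preceq D\preceq I$ and $\|\Sigma D\|\le\epsilon$. Both hold for every $q\in[0,1]$.

**LEMMA 3.2.** *If a state is regular at level $t$, then $[N]\le C\eta^4t\le\eta^3t/\Lambda$, and $X_+$ has error $O(A+t)$. Moreover,*

$$\sigma_{\min}(ZV)\ge(1-4\eta)/b\ge t/3\qquad\text{if }K\ge1, \tag{3.7}$$

$$a\le3v,\qquad \|D\|\le\eta a,\qquad \|MVD\|\le\eta tv, \tag{3.8}$$

$$\|y\|\le16\|x\|+6\|X_+x\|/(pt), \tag{3.9}$$

$$\|(M-X_+)x\|\le(1-\rho)e\|x\|+(p\|N\|+\eta tv)\|y\|, \tag{3.10}$$

$$A_+\le A+11pt,\qquad \sigma_{r+1}(X_+)\le32p\|N\|. \tag{3.11}$$

*Proof.* By (3.5), $\|X\Phi x\|\le5pt\|x\|+\epsilon\|y\|$. Therefore

$$\|M\Phi x\|\le(A+10pt)\|x\|+2\epsilon\|y\|. \tag{3.12}$$

Since $\|y\|\le\|x\|/\rho$, this gives $\|M\Phi\|\le A+12t$. Next,

$$Q\Phi M^\top=QM^\top-QPM^\top+(QV)V^\top\Phi M^\top .$$

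By (3.3), it follows that $\|\Phi M^\top\|_\diamond\le C(A+t)$. Likewise $\|V\|_\diamond\le2$, and so $\|(I-\Phi)V\|_\diamond\le2$. Now apply (2.1) to the two products in

$$M-L=U_o(\Phi M^\top U_o)^\top-(NV)\big((I-\Phi)V\big)^\top. \tag{3.13}$$

We obtain $[N]\le C\delta(A+t)+4\delta[N]+\zeta$, and hence $[N]\le C\eta^4t$.

The spectral error bound follows from (3.6). The other two error bounds follow from (3.13), part 2 of Theorem 2.1, and $\operatorname{rank}(M-L)\le2r$.

For a unit vector $x$ in the range of $V$, the Cauchy–Schwarz inequality gives $1\le b(\|Mx\|+\eta t)$. Thus both $\|Mx\|$ and $\|Zx\|$ are at least $1/b-2\eta t$. This proves (3.7) and $a\le3v$. The rest of (3.8) follows from $\|\Sigma D\|\le\eta pt$.

For (3.9), apply (3.7) to $ZPy=X_+x/\rho-Z(I-P)x$, and use $\|Z(I-P)\|\le5t$. Inequality (3.10) follows from (3.5), (3.6), and (3.8).

Combining (3.6) and (3.12) gives

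$$\|Mx\|\le\|X_+x\|+(A+10pt)\|x\|+3\eta pt\|y\| .$$

Together with (3.9), this proves the bound on $A_+$.

Finally, the span of the $r+1$ leading right singular vectors of $X_+$ contains a unit vector $x$ with $U_o^\top X_+x=0$. For this vector, $X_+x=\rho(I-U_oU_o^\top)Ny$. By (3.9), $\sigma_{r+1}(X_+)\le\|X_+x\|\le32p\|N\|$. $\square$

The next lemma follows the retained subspace through one step. It assumes no gap between singular values.

**LEMMA 3.3.** *Let $\bar t/\Lambda\le t\le\bar t$. Suppose that the state is regular at level $\bar t$, or that $K=0$ and $[N]\le\eta^3t$. Suppose also that, at level $t$, the next state satisfies*

$$a_+\le5,\qquad e_+\le4t,\qquad \sigma_{K_++1}(X_+)\le5pt .$$

*Then, with all quantities taken at level $t$ and with an absolute constant $C_1$,*

$$b_+\le(1-\rho)b+(1+\eta)\rho a_+/(pt), \tag{3.14}$$

$$g_+\le(1-\rho)g+C_1a_+\big(\gamma^2(g+g_+)+\eta^3\big), \tag{3.15}$$

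$$h_+\le(1-\rho)h+Ct\,(p+v+v_+)(g+g_++\eta^3). \tag{3.16}$$

*Proof.* We may assume $K_+\ge1$. In both cases $[N]\le\eta^3t$ and (3.9) holds. By (3.8) at level $\bar t$, we also have $\|D\|\le v$ and $\|MVD\|\le tv$. Equation (3.4) gives the exact recursion

$$V_+=\rho Z^\top U_+\Sigma_+^{-1}+(1-\rho)V(I-D)V^\top V_+. \tag{3.17}$$

Since $\|(M^\top M+\eta^2t^2I)^{-1/2}Z^\top\|\le1+\eta$, this proves (3.14).

Let $J=\Theta V_+\Sigma_+^{-1}$, so that $U_+=ZJ$. By (3.9), $\|J\|\le C/t$. We can write $J=\rho V_+\Sigma_+^{-1}+VJ'$, where $\|J'\|\le C/t$. Hence

$$\|QJ\|_\diamond\le C(g+g_+)/t,\qquad \|J\|_\diamond\le C(1+g+g_+)/t .$$

Because $\|MJ\|_\diamond=\|MJ\|\le1+\|NJ\|$, we get $\|U_+\|_\diamond\le C(1+g+g_+)$. Now write

$$QZ^\top U_+=(QM^\top M)QJ+QM^\top NJ+QN^\top U_+ .$$

The first two terms have their columns in the range of $V_o$, and $\|MQ\|\le\gamma t$. As $\eta\le\gamma$, we conclude that

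$$\|QZ^\top U_+\|_\diamond\le C_1t\big(\gamma^2(g+g_+)+\eta^3\big). \tag{3.18}$$

Multiplying (3.17) by $Q$ now proves (3.15).

For (3.16), multiply (3.17) by $Q$ on the left and by $V_+^\top M^\top$ on the right. The first term has norm at most $v_+$ times the right side of (3.18). For the second term, use

$$QV(I-D)V^\top P_+M^\top=QPM^\top-QV\big(DV^\top M^\top+(I-D)V^\top(I-P_+)M^\top\big).$$

Its norm is at most $h+g\big(tv+\|V^\top(I-P_+)\|e_+\big)$. If $x$ is a unit vector with $P_+x=0$, then $\|y\|\le46$ by (3.9). By (3.5), $V^\top x=(\rho I+(1-\rho)D)V^\top y$. Thus $\|V^\top(I-P_+)\|\le46(p+v)$, and (3.16) follows. $\square$

We now fix $\gamma$ so that $C_1\gamma^2\le1/100$. This also fixes $\Lambda$.

**LEMMA 3.4.** *Consider $T$ consecutive states with the same $K$ and with $\epsilon\le\eta pt$. Suppose that the first is fresh at level $t$ and satisfies $\delta(A+t)+\zeta\le\eta^5t$. Then all of them are regular at level $t$, the quantity $A$ increases by at most $O_*(t)$, and the last state is settled.*

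*Proof.* First consider one step from a regular state, with $K_+=K$. We have

$$\sigma_{K+1}(X_+)\le\|X_+(I-P)\|\le\rho(e+\|N\|)\le5pt. \tag{3.19}$$

If $K\ge1$, then $\sigma_K(X_+)\ge\sigma_{\min}(Z\Theta V)\ge\sigma_{\min}(ZV)\,\rho/(\rho+\|D\|)$. By (3.7) and (3.8),

$$\frac{\rho a_+}{pt}\le\frac{(\rho+\eta a)\,b}{1-4\eta}.$$

This inequality is trivial when $K=0$. It gives $a_+\le3p+6\eta a$. Substituted into (3.14), it gives

$$b_+\le b\big(1+C\eta(p+a)\big). \tag{3.20}$$

Apply (3.10) to unit vectors with $P_+x=0$, and use (3.9) and (3.19). The result is

$$e_+\le e+C\eta t(p+v). \tag{3.21}$$

Apply (3.10) instead to $x=V_+\Sigma_+^{-1}u$ with $\|u\|=1$. Here $\|X_+x\|=1$, $\|x\|\le a_+/(pt)$, and $\|y\|\le C/(pt)$. Using $a\le3v$, we get

$$v_+\le2p+4a_++C\eta v\le14p+v/2 .$$

Now number the states $j=0,\dots,T-1$ and argue by induction. State $0$ is regular. If all states before $j$ are regular, then

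$$a_j\le4p+2^{-j},\qquad v_j\le28p+6\Lambda2^{-j}.$$

The sum of $p+a_i+v_i$ over $i\le j$ is therefore $O_*(1)$. By (3.21), $e_j\le3t+O_*(\eta)t\le4t$, so Lemma 3.3 applies to every step up to $j$. By (3.20), $b_j\le2/t$. By (3.11), $A_j\le A_0+O_*(t)$.

Since $\rho\ge p/2$, inequality (3.15) gives

$$g_j\le\exp\big(-p/2+3a_j/100\big)\,g_{j-1}+2C_1a_j\eta^3 .$$

Iterating this bound, and then (3.16), yields

$$g_j\le9\eta^2e^{-pj/4}+O_*(\eta^3),\qquad h_j\le3\Lambda\eta t\,e^{-pj/2}+O_*(\eta^2)t .$$

Hence state $j$ is regular. For $j=T-1$ we have $pj\ge\Lambda-1$ and $2^{-j}\le4p2^{-\Lambda}$. Since $\Lambda\ge100$, the bounds on $v_j$, $g_j$, and $h_j$ show that this state is settled. $\square$

**LEMMA 3.5.** *Suppose that a state is settled at level $\bar t$. Let $\bar t/\Lambda\le t\le\bar t$, and assume that $M$ has no singular value in $(\gamma\bar t,\gamma\Lambda t)$. Let $K_+$ be the number of singular values of $X_+$ that exceed $pt$. Then the next state is fresh at level $t$, and*

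$$A_+\le5\Lambda t,\qquad \sigma_{r+1}(X_+)\le\eta pt .$$

*If $\sigma_r(M)\ge3t$, then $K_+=r$.*

When $t=\bar t/\Lambda$, the interval is empty and nothing is assumed about $M$.

*Proof.* Lemma 3.2 gives $\|N\|\le\eta^3t$ and the bound on $\sigma_{r+1}(X_+)$. In particular, $K_+\le r$. The last assertion follows from $\sigma_r(X_+)\ge\rho\,\sigma_r(Z)$.

The choice of $K_+$ gives $a_+\le1$ and $\sigma_{K_++1}(X_+)\le pt$. Use (3.10) at level $\bar t$, with $\|y\|\le\|x\|/\rho$ and $v\le30p$. It gives $\|M-X_+\|\le5\bar t$. Hence $A_+\le5\Lambda t$ and $v_+\le1+5\Lambda$.

The main point is the bound on $e_+$. Let $x$ be a unit vector with $P_+x=0$. Then $\|X_+x\|\le pt$ and $\|X_+^\top X_+x\|\le p^2t^2$. Since $X_+=Z\Theta$ and $\Theta\succeq\rho I$, we obtain

$$\|Zy\|\le2t,\qquad \|Z^\top Zy\|\le4t^2 .$$

Thus $\|M^\top Zy\|\le5t^2$. Also $\|y\|\le22$ by (3.9).

Let $\bar Q$ be the projector at level $\bar t$. On the range of $I-\bar Q$, the singular values of $M$ are at least $\gamma\Lambda t$. From $M^\top My=M^\top Zy-M^\top Ny$ we therefore get

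$$\|(I-\bar Q)y\|\le\frac5{(\gamma\Lambda)^2}+\frac{22\eta^3}{\gamma\Lambda}\le\frac6{(\gamma\Lambda)^2}.$$

By (3.5), $Mx=\rho My+(1-\rho)MWy$, where

$$MWy=M\bar Qy+M(I-P)(I-\bar Q)y-MP\bar Qy+MVDV^\top y .$$

Here $\|M\bar Qy\|\le\|My\|\le2t+22\eta^3t$. Since the state is settled, $\|MP\bar Q\|\le\eta\bar t$ and $\|MVD\|\le30\eta\bar t$. It follows that

$$\|Mx\|\le2t+\frac{24\Lambda t}{(\gamma\Lambda)^2}+O_*(\eta)t\le3t .$$

Thus $e_+\le3t$.

It remains to apply Lemma 3.3. Since $Q=Q\bar Q$, the old state satisfies, at the new level,

$$g\le2\eta^2,\qquad h\le2\Lambda\eta t,\qquad b\le\frac1{\gamma\Lambda t}+\frac{\eta^2}{\eta t}\le\frac1{10t}.$$

Inequalities (3.14), (3.15), and (3.16) now give, in turn, $b_+\le3/(2t)$, $g_+\le3\eta^2$, and $h_+\le3\Lambda\eta t$. $\square$

*Proof of Theorem 3.1.* Choose the constants in the theorem so that $\delta\le\eta^6$ and $\alpha\le\eta$, and so that (3.2) implies $\zeta+\epsilon_\lambda/p\le\eta^6t_\ell$. The last inequality then holds at all earlier levels as well.

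By Theorem 2.1, $\|X^{(0)}/p-M\|\le\delta\|M\|+\zeta$. Hence $t_0/2\le\|M\|\le2t_0$. The initial state has $K=0$ and $A\le e=\|M\|$, so it is settled at level $t_0$.

Suppose that the state preceding stage $j\le\ell$ is settled at level $t_{j-1}$. By Lemma 3.5, the first state of the stage is fresh at level $t_j$, with $A\le5\Lambda t_j$. Its smoothing parameter is at most $\max\{\epsilon_\lambda,\alpha pt_j\}\le\eta pt_j$, and later ones are no larger. By Lemma 3.4, all states of the stage are regular with $A=O_*(t_j)$, and the last one is settled. This completes the induction.

The error bounds follow from Lemma 3.2, and the assertions about $K$ from Lemma 3.5. If $\nu=\beta=\lambda=0$, then every stage satisfies (3.2). For $k$ in stage $\ell$ we have $t_\ell\le2\|M\|\Lambda^{-k/T}$, and $T\le2\Lambda/p$. This gives the stated rate. $\square$

### 3.2. Case of a fixed rank

Now omit step 1 of Algorithm 3.1 and use $K=r$ from the start. The result is t-IRucLq-M with the starting point of [15]. The smoothing update is applied also at $k=0$, and it has the floor $\epsilon_\lambda$, which vanishes when $\lambda=0$. The iteration no longer uses $p$, $\Lambda$, or $T$.

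We first check the starting point.

**LEMMA 3.6.** *Let $t=\sigma_r(M)/\Lambda$, and suppose that $\delta\kappa\le\eta^6$ and $\zeta\le\eta^6t$. Then $X^{(0)}$, with $K=r$, is fresh at level $t$. It also satisfies $\delta(A+t)+\zeta\le\eta^5t$ and $\sigma_{r+1}(X^{(0)})\le\eta pt$.*

*Proof.* We have $A\le\|M\|=\kappa\Lambda t$, which gives the first inequality. Moreover, $X^{(0)}=p(M+N)$, where $[N]\le\delta\|M\|+\zeta\le\eta^5t$. Weyl's inequality gives $a\le1$ and $\sigma_{r+1}(X^{(0)})\le p\|N\|$. Consequently $e\le2\|N\|$ and $v\le1+\|N\|/t$.

The matrix $X^{(0)}$ satisfies (3.4) as the successor of a state with $K=0$ and $\rho=p$. Lemma 3.3 therefore gives $b\le(1+\eta)/t$, $g\le C\eta^3$, and $h\le C\eta^3t$. $\square$

**THEOREM 3.7.** *Suppose that $p\ge C\kappa^2\mu^2r^3\log m/n$. With probability at least $1-m^{-10}$, the following holds for all $q\in[0,1]$, $\alpha\in(0,1)$, and $\lambda\ge0$ such that $\zeta+\epsilon_\lambda/p\le c\,\sigma_r(M)$. Every iterate $X^{(k)}$, $k\ge1$, of the algorithm with $K=r$ has error*

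$$O\big(\|M\|e^{-cpk}+\zeta+\lambda^{1/(2-q)}/p\big).$$

*Proof.* For the analysis only, divide the iterates into blocks $(\ell-1)T\le k<\ell T$. Give block $\ell$ the level

$$t_\ell'=\max\big\{\Lambda^{-\ell}\sigma_r(M),\ \eta^{-6}(\zeta+\epsilon_\lambda/p)\big\}.$$

With suitable constants in the theorem, $t_1'=\sigma_r(M)/\Lambda$, and Lemma 3.6 applies.

Suppose that the first state of block $\ell$ is fresh at level $t=t'_\ell$ and satisfies the two inequalities of Lemma 3.6. Since $K=r$, the smoothing update gives $\epsilon\le\eta pt$ throughout the block, whatever the value of $\alpha\in(0,1)$. By Lemma 3.4, the states of the block are regular and the last one is settled.

Consecutive levels have a ratio between $1$ and $\Lambda$, and $\sigma_r(M)\ge\Lambda t'_{\ell+1}$. Lemma 3.5 therefore applies, and the rank that it selects is exactly $r$. The first state of block $\ell+1$ is thus fresh, has $A\le5\Lambda t'_{\ell+1}$, and satisfies the same two inequalities.

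By induction, all states are regular. In the first block $A=O_*(\|M\|)$, and in each later block $A=O_*(t_\ell')$. Lemma 3.2 gives the error bound. $\square$

*Remark 3.2.* The algorithm of [15] stops if $\epsilon_k=0$. When $\nu=\beta=\lambda=0$, the matrix $X^{(k)}$ then solves (3.1) itself. The sequence can be continued as a constant, so Theorem 3.7 shows that $X^{(k)}=M$.

**Rank estimation.** Several experiments in [15] start from the overestimate $K=\lfloor1.5r\rfloor$ and examine the ratios $\sigma_i^2/\sigma_{i+1}^2$ for $K_{\min}\le i\le K$. When one ratio exceeds about ten times the average of the others, $K$ is reduced once, to the position of that jump. The authors observed that this test always found the true rank.

**COROLLARY 3.8.** *Let $\nu=\beta=0$, $p\le1/2$, and $pn\ge C(\kappa^2\mu^2r^3\log m)^2$. With probability at least $1-m^{-10}$, the ratio $\sigma_i^2(X^{(0)})/\sigma_{i+1}^2(X^{(0)})$ at $i=r$ exceeds ten times its value at every other $i\le2r$. Hence, if $K_{\min}\le r<K\le2r$, the test applied to $X^{(0)}$ selects $r$, and Theorem 3.7 applies to the resulting run.*

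*Proof.* Write $\sigma_i=\sigma_i(X^{(0)})$. Since $\|X^{(0)}-pM\|\le p\delta\|M\|$, the ratio at $r$ is at least $(2\kappa\delta)^{-2}$. The earlier ratios are at most $16\kappa^2$. Furthermore,

$$\|X^{(0)}\|_F^2=\langle X^{(0)},M\rangle\ge p(1-\delta\sqrt r)\|M\|_F^2,\qquad \sum_{i\le2r}\sigma_i^2\le p^2(1+\delta\sqrt{2r})^2\|M\|_F^2 .$$

Because $p\le1/2$ and $\delta\sqrt r$ is small, it follows that $n\sigma_{2r+1}^2\ge p\|M\|^2/4$. The ratios with $r<i\le2r$ are therefore at most

$$4pn\delta^2=4C_0^2\mu^2r^3\log m .$$

The hypothesis on $pn$ makes $(2\kappa\delta)^{-2}$ more than ten times both upper bounds. $\square$

## REFERENCES

[1] E. Abbe, J. Fan, K. Wang, and Y. Zhong, *Entrywise eigenvector analysis of random matrices with low expected rank*, Ann. Statist., 48 (2020).

[2] M. Bayati, M. Lelarge, and A. Montanari, *Universality in polytope phase transitions and message passing algorithms*, Ann. Appl. Probab., 25 (2015).

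[3] J.-F. Cai, X. Lu, and J. You, *Near-optimal nonconvex matrix completion*, arXiv:2609.17048.

[4] E. J. Candès and Y. Plan, *Matrix completion with noise*, Proc. IEEE, 98 (2010).

[5] E. J. Candès and B. Recht, *Exact matrix completion via convex optimization*, Found. Comput. Math., 9 (2009).

[6] I. Daubechies, R. DeVore, M. Fornasier, and C. S. Güntürk, *Iteratively reweighted least squares minimization for sparse recovery*, Comm. Pure Appl. Math., 63 (2010).

[7] L. Ding and Y. Chen, *Leave-one-out approach for matrix completion: Primal and dual analysis*, IEEE Trans. Inform. Theory, 66 (2020).

[8] L. Erdős, A. Knowles, H.-T. Yau, and J. Yin, *Spectral statistics of Erdős–Rényi graphs I: Local semicircle law*, Ann. Probab., 41 (2013).

[9] M. Fornasier, H. Rauhut, and R. Ward, *Low-rank matrix recovery via iteratively reweighted least squares minimization*, SIAM J. Optim., 21 (2011).

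[10] M. Hardt and M. Wootters, *Fast matrix completion without the condition number*, in Proc. COLT, 2014.

[11] P. Jain and P. Netrapalli, *Fast exact matrix completion with finite samples*, in Proc. COLT, 2015.

[12] C. Kümmerle, T. Masak, and D. Stöger, *Tight majorizations and convergence rates of nuclear norm minimization IRLS*, arXiv:2608.23765.

[13] C. Kümmerle and C. Mayrink Verdun, *A scalable second order method for ill-conditioned matrix completion from few samples*, in Proc. ICML, 2021.

[14] C. Kümmerle and J. Sigl, *Harmonic mean iteratively reweighted least squares for low-rank matrix recovery*, J. Mach. Learn. Res., 19 (2018).

[15] M.-J. Lai, Y. Xu, and W. Yin, *Improved iteratively reweighted least squares for unconstrained smoothed $\ell_q$ minimization*, SIAM J. Numer. Anal., 51 (2013).

[16] C. Ma, K. Wang, Y. Chi, and Y. Chen, *Implicit regularization in nonconvex statistical estimation*, Found. Comput. Math., 20 (2020).

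[17] K. Mohan and M. Fazel, *Iterative reweighted least squares for matrix rank minimization*, in Proc. 48th Allerton Conference, 2010.

[18] I. F. Pinelis and A. I. Sakhanenko, *Remarks on inequalities for large deviation probabilities*, Theory Probab. Appl., 30 (1986).

[19] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012).

[20] Z. Wen, W. Yin, and Y. Zhang, *Solving a low-rank factorization model for matrix completion by a nonlinear successive over-relaxation algorithm*, Math. Program. Comput., 4 (2012).

[21] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou, *Achieving order-optimal matrix completion via nuclear norm minimization*, arXiv:2612.05894.

[22] *Optimal sampling and nonconvex recovery for matrix completion*, arXiv:2612.47139.
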